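# No Take-Backs: The Price of Refinement in Incrementally Improving Heatmaps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An incrementally improving heatmap, introduced by Rahman et al., starts as one block and splits one block per iteration. A split is never undone. We determine the worst-case cost of this *refinement restriction*, measured by the variance that the display explains. When the group means are known, every heatmap has one sequence of splits that, at every iteration $3\le k\le K$, is within a factor $O(\log K/\log\log K)$ of the best display reachable in $k$ iterations. We construct heatmaps on which no algorithm, even a randomized one, does asymptotically better. If the algorithm may use $\beta$ times as many iterations, the optimal factor is $\Theta(1+\log K/\log(\beta\log K))$. A constant factor therefore requires polynomially more iterations. For comparison, the greedy algorithm of Rahman et al. can lose a factor $\Omega(m)$ on an $m\times m$ heatmap by its third iteration. Our algorithm is based on fair division, uses polynomially many arithmetic operations, and extends to sub-Gaussian samples drawn up front, at an additive cost. We also prove the existence of a sequence that loses only $O(\log k\,(\log\log k)^3)$ at every iteration $k\ge3$, whatever the size of the heatmap.

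## 1. INTRODUCTION

A visualization computed from a growing sample is hard to read if it keeps changing. The IncVisage system of Rahman et al. [1] addresses this by only ever adding detail: each frame is obtained from the previous one by splitting a single block. The user may stop at any frame, so every frame should be informative.

The guarantee in [1] is local. It says that each split is nearly the best one available, given the earlier splits. It does not compare the $k$th frame with the best frame that could have been drawn had $k$ been known in advance. That comparison is made experimentally, for trendlines, where the restriction turns out to cost little. We ask: ***how close can one sequence of refinements of a heatmap stay to the best frame at every iteration?***

**Illustrative Example.** Consider a heatmap that is the sum of $p$ faint vertical stripes and $p'\gg p$ stronger horizontal stripes. With $p$ blocks we can show the vertical stripes, and with $p'$ blocks the horizontal ones. Once the vertical stripes have been drawn, however, showing the horizontal ones takes $pp'$ blocks. A compromise is to draw the vertical stripes only on the left half and to reserve the right half for later. Each pattern then yields half of its variance.

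Early and late frames thus compete for area. This does not happen for trendlines, where an early cut never makes a later cut more expensive.

**Open Questions.** How many frames can be in mutual conflict during the first $K$ iterations? Can the area always be divided among them, however irregular the data? Do extra iterations remove the conflict? Must the guarantee for an early frame depend on how long the user might keep watching?

**Contributions.** We measure a frame by its *gain*, the variance that it explains. This is the sum of the improvement potentials of its splits, the quantity that the algorithms of [1] increase greedily. With known means, and from the third iteration on, we prove the following.

- The optimal loss in gain over the first $K$ iterations is $\Theta(\log K/\log\log K)$. With $\beta$ times as many iterations, it is $\Theta(1+\log K/\log(\beta\log K))$ (Theorem 1).
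- Every heatmap has a sequence that loses $O(\log k\,(\log\log k)^3)$ at every iteration $k$ (Theorem 4). This result is existential.

The upper bounds carry over to samples drawn up front, with an additive error (Theorem 5). We also show that greedy splitting can lose a factor linear in the side of the heatmap, and that the second iteration has to be excluded from our guarantees (Proposition 1).

**Prior Work.** The closest general result is due to Bernstein, Disser and Groß [2]. They obtain the competitive ratio $2.618$ for a broad class of incremental maximization problems, by concatenating optimal solutions of geometrically growing sizes. Their method needs the union of two solutions to cost at most the sum of their sizes. For heatmaps it can cost the product, and our lower bound rules out every constant ratio. To our knowledge, neither a polylogarithmic upper bound nor a superconstant lower bound on the ratio studied here was known.

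**Outline.** Section 2 defines the problem. Section 3 presents the algorithms and the lower bound. Section 4 makes the comparison with greedy splitting, and Section 5 covers other related work.

## 2. PROBLEM FORMULATION

### 2.1 Incremental Heatmaps

A heatmap is an $m\times n$ array of group means. We view it as a function $\mu$ on the unit square that is constant on each of $mn$ equal *pixels*. Let $f=\mu-\int\mu$, and assume $f\neq0$. We write $|B|$ for the area of a region $B$ and $\|\cdot\|$ for the $L^2$ norm. Logarithms written $\log$ are to base 2.

A *split* divides a rectangular block along pixel boundaries, either into two blocks by one line or into four blocks by two lines.

**Definition 1.** *A* visualization *is a sequence of partitions $M_1,M_2,\dots$, called* frames. *The frame $M_1$ has one block, and each later frame is obtained from its predecessor by at most one split.*

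Thus $M_k$ has fewer than $3k$ blocks. Idle iterations are only a convenience, since performing later splits earlier never hurts.

### 2.2 Characterizing Performance

For a partition $M$ into rectangles, let $\pi_M$ replace a function by its average on each block. The squared error of $M$ is $\mathrm{err}(M)=\|\mu-\pi_M\mu\|^2$. Define

$$\mathrm{val}(B)=\frac{1}{|B|}\Big(\int_B f\Big)^2,\qquad \mathrm{gain}(M)=\sum_{B\in M}\mathrm{val}(B)=\|\pi_Mf\|^2=\mathrm{err}(M_1)-\mathrm{err}(M).$$

Let $\mathrm{OPT}_k$ be the largest gain of the $k$th frame of any visualization. It is nondecreasing in $k$, and it equals $\|f\|^2$ for $k\ge mn$. Two splits can isolate any pixel-aligned rectangle, so $\mathrm{OPT}_3>0$.

### 2.3 Problem Statement

**Problem 1.** *Given integers $K\ge4$ (the* horizon*) and $\beta\ge1$, find the infimum $\rho(K,\beta)$ of all $\rho$ such that every heatmap, of any dimensions, has a visualization with*

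$$\mathrm{gain}(M_{\beta k})\ge \mathrm{OPT}_k/\rho\qquad\text{for all }3\le k\le K.$$

We call $\rho(K,\beta)$ the *price of refinement*. Our main result determines it up to absolute constants.

**Theorem 1.** *For all $K\ge4$ and $\beta\ge1$,*

$$\rho(K,\beta)=\Theta\Big(1+\frac{\log K}{\log(\beta\log K)}\Big).$$

## 3. VISUALIZATION ALGORITHMS

We first reduce the design of a visualization to the choice of valuable rectangles. We then prove the two halves of Theorem 1, remove the horizon, and add sampling.

### 3.1 From Rectangles to Splits

It is convenient to ignore pixels at first. A *cut* divides one block in two by an axis-parallel line at an arbitrary real coordinate. A *guillotine partition* is one obtained by cuts, so every frame is a guillotine partition. A partition *resolves* a rectangle if the rectangle is a union of its blocks. Two rectangles *meet* if their intersection has positive area.

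For a partition $T$ with $F=\pi_Tf$, define its *density* $\psi_T=2fF-F^2$. The density may be negative in places.

**Lemma 1.** *(a) We have $\int\psi_T=\mathrm{gain}(T)$, and $\mathrm{val}(B)\ge\int_B\psi_T$ for every rectangle $B$ inside a block of $T$.*

*(b) If $M$ resolves a family of non-overlapping rectangles, then $\mathrm{gain}(M)$ is at least their total value. In particular, refining a partition never lowers its gain.*

*Proof.* We have $\mathrm{val}(B)=\max_c\int_B(2cf-c^2)$, with the maximum attained at the average of $f$ on $B$. This gives (a). For (b), use the maximizing constant of a resolved rectangle on each block inside it. □

A family of *fragments* of $T$ is a family of rectangles that lie in distinct blocks of $T$.

**Lemma 2.** *Let $T$ be a guillotine partition, and let a rectangle $Q$ contain $t\ge1$ fragments of $T$. Starting from the block $Q$, at most $5t-1$ cuts resolve the fragments. Each cut can be taken on a line through a side of a fragment.*

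*Proof.* For $t=1$, cut along the four sides. For $t\ge2$, take the first cut in the construction of $T$ that separates two of the fragments. Its line crosses no fragment. Slide the line until it touches one, cut $Q$ there, and apply induction on both sides. □

The next lemma returns to pixels and also handles the first few iterations.

**Lemma 3.** *Given a finite sequence of cuts, let $C_t$ be the partition after $t$ of them. There is a visualization such that*

*(a) $\mathrm{gain}(M_k)\ge\mathrm{OPT}_\ell/(3\ell)$ for all $k\ge3$ and $\ell\ge1$;*

*(b) $\mathrm{gain}(M_k)\ge\mathrm{gain}(C_t)$ whenever $t\ge1$ and $k\ge45t$.*

*Proof.* Let $B$ be a block of $C_t$. Divide the pixel columns that meet $B$ into at most three classes. The columns lying wholly within the $x$-range of $B$ form one class, and each of the other two is a class by itself. Do the same for rows. The products of these classes are the *parts* of $B$. The part made of pixels contained in $B$ is its *core*.

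We maintain a pixel-aligned partition $D_t$ with two properties: it resolves every part of every block of $C_t$, and every nonempty core is a single block.

Suppose that $B$ is cut vertically at $x$. If $x$ is not interior to the run of wholly covered columns, all new parts are old parts and nothing needs to be done. Otherwise, we divide the at most three parts in that run at the nearest pixel boundaries on either side of $x$ (at $x$ itself, if it is a pixel boundary).

The core takes at most two two-way splits. Each of the other two parts is one pixel high and is a union of blocks. A vertical line crosses at most one of those blocks, so each such part also takes at most two splits. All pixels involved meet $B$, so no other core is affected. Horizontal cuts are symmetric. Hence $D_t$ takes at most $6t$ two-way splits.

Let $F=\pi_{C_t}f$, and let $\bar F$ be obtained by averaging $F$ over each pixel. The fraction of a pixel covered by $B$ is constant on each part of $B$ and zero elsewhere. So $\bar F$ is constant on the blocks of $D_t$. Since $f$ is constant on pixels,

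$$\mathrm{gain}(D_t)\ge2\langle f,\bar F\rangle-\|\bar F\|^2\ge2\langle f,F\rangle-\|F\|^2=\mathrm{gain}(C_t).$$

The visualization spends its first two splits on isolating a pixel-aligned rectangle of maximum value. This gives (a), because an optimal $\ell$th frame has fewer than $3\ell$ blocks. It then replays each split of the sequence $(D_t)$ inside each of the at most seven resulting blocks. It refines $D_t$ by iteration $3+42t\le45t$, which gives (b). □

### 3.2 Case 1: A Given Horizon

**Approach.** We select optimal frames of geometrically growing sizes, treat them as players, and give each a private rectangular *plot*. Each player then draws its frame only in its own plot.

Doubling the sizes would require $\log K$ players. To use fewer, we make the division save iterations as well. With $q^2$ players, each will obtain $\Omega(1/q^2)$ of its gain from only $O(1/q)$ of its blocks. It can therefore be drawn $\Omega(q)$ times ahead of schedule, and consecutive sizes can differ by a factor $\Omega(q)$.

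**Justification.** We start with the moving-knife argument of Dubins and Spanier [3], adapted to teams and to signed valuations.

**Lemma 4.** *Suppose that each of $qr$ players has an integrable function on an interval, with positive integral. The interval can be divided into $q$ subintervals, with $r$ players assigned to each, so that every player has at least $1/q$ of its integral on its subinterval.*

*Proof.* We use induction on $q$, the case $q=1$ being trivial. Normalize the integrals to 1, and let $W_i(x)$ be the integral of player $i$ to the left of $x$. The $r$th largest of the $W_i(x)$ is continuous in $x$ and goes from 0 to 1, so it equals $1/q$ somewhere.

Cut there, and assign the left side to $r$ players with the largest $W_i(x)$. Every other player has at least $(q-1)/q$ on the right side. Apply the induction hypothesis to that side. □

To control the number of blocks in a plot, we charge each player for the blocks that it receives.

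**Lemma 5.** *Let $T_1,\dots,T_{q^2}$ be partitions with positive gain, where $T_j$ has at most $b_j$ blocks. With $q^2-1$ cuts, the square can be divided into plots $P_1,\dots,P_{q^2}$ such that $P_j$ contains at most $2b_j/q+6$ fragments of $T_j$ whose total value is at least $\mathrm{gain}(T_j)/(4q^2)$.*

*Proof.* We describe the valuations of one player, writing $T,b,\psi$ and $G=\mathrm{gain}(T)$.

*Slabs.* The function

$$\psi-\frac{G}{2b}\sum_{B\in T}\frac{\mathbf 1_B}{|B|}$$

has integral at least $G/2$. Integrate out $y$ and apply Lemma 4 with $r=q$. This gives $q$ vertical slabs with $q$ players in each. If the player's slab $S$ wholly contains $v$ blocks of $T$, then

$$G_S:=\int_S\psi\ \ge\ \frac{G}{2q}+\frac{Gv}{2b}.\tag{1}$$

*Plots.* On $S$, the function

$$\psi-\frac{G_S}{2b}\sum_{B\in T\text{ meeting }S}\frac{\mathbf 1_{B\cap S}}{|B\cap S|}$$

has integral at least $G_S/2$. Integrate out $x$ and apply Lemma 4 with $r=1$ to the $q$ players of $S$. Suppose that the player's plot $P$ wholly contains $h$ of the rectangles $B\cap S$. Using (1),

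$$\int_P\psi\ \ge\ \frac{G_S}{2q}+\frac{G_Sh}{2b}\ \ge\ \frac{G}{4q^2}\Big(1+\frac{q(v+h)}{b}\Big).\tag{2}$$

*Counting.* Consider the fragments $B\cap P$ for the blocks $B$ that meet $P$. By Lemma 1(a), their total value is at least the right side of (2).

If such a block is not counted by $h$, then the top or bottom side of $P$ passes through its interior. The blocks crossed by one such side have non-overlapping $x$-ranges, so all but two of them lie wholly in $S$. The number of fragments is therefore at most

$$h+2(v+2)\ \le\ \Big(\frac{2b}{q}+4\Big)\Big(1+\frac{q(v+h)}{b}\Big).$$

Keep the $\lceil2b/q+4\rceil$ most valuable fragments, or all of them if there are fewer. Comparison with (2) shows that their value is at least $G/(4q^2)$. □

We can now state the algorithm. Let $\lambda=\log K/\log(\beta\log K)$.

> **Algorithm 1: *FairSplit***
>
> 1. Set $q=\lceil21600\sqrt{1+\lambda}\,\rceil$ and $s=\lfloor\beta q/5400\rfloor$.
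> 2. For $j=1,\dots,q^2$, compute a frame $T_j$ attaining $\mathrm{OPT}_{s^j}$.
> 3. Cut the square into the plots of Lemma 5, with $b_j=3s^j$.
> 4. For $j=1,\dots,q^2$ in order, resolve the chosen fragments in $P_j$ by Lemma 2.
> 5. Convert the cuts into a visualization by Lemma 3.

**Theorem 2.** *Given the means, FairSplit outputs a visualization with $\mathrm{gain}(M_{\beta k})\ge\mathrm{OPT}_k/O(1+\lambda)$ for all $3\le k\le K$. It uses a number of arithmetic operations polynomial in $mn$ and $\log K$.*

*Proof.* We first check that the sizes reach $K$. We have $s\ge4$ and $s\ge2\beta\sqrt{1+\lambda}$. If $\beta\ge\log K$, then $s\ge(\beta\log K)^{1/2}$. Otherwise

$$\lambda\ge\frac{\log K}{2\log\log K}\ge\frac{\sqrt{\log K}}4,$$

so $s\ge\beta(\log K)^{1/4}$. In both cases $\log s\ge\frac14\log(\beta\log K)$. Since $q^2\ge4\lambda$, we get $s^{q^2}\ge K$.

Fix $k$, and choose $j$ with $s^{j-1}<k\le s^j$. The fragments in $P_j$ are resolved after at most

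$$q^2+5\sum_{i\le j}\Big(\frac{6s^i}{q}+6\Big)\le31q^2+\frac{60s^j}{q}$$

cuts. By Lemmas 1, 3 and 5, the gain is at least $\mathrm{OPT}_k/(4q^2)$ by iteration

$$1395q^2+\frac{2700\,sk}{q}\le1395q^2+\frac{\beta k}{2}.$$

This is at most $\beta k$ when $\beta k\ge2790q^2$. In the remaining case $k<2790q^2$, and Lemma 3(a) gives gain at least $\mathrm{OPT}_k/(8370q^2)$. Finally, $q^2=O(1+\lambda)$.

Step 2 is a standard dynamic program over subrectangles and split budgets, as in [4], with budgets capped at $mn$. Every function $W_i$ in Lemma 4 is piecewise linear with polynomially many pieces. The remaining steps are explicit. □

### 3.3 Deriving a Lower Bound

**Approach.** We add up checkerboards whose cells become smaller in area but larger in width. Their amplitudes grow at an intermediate rate, so that when it is the turn of one checkerboard, the earlier ones are too faint to help and the later ones are too fine. To display a checkerboard, an algorithm must make narrow blocks. Those blocks are then too narrow to display any later checkerboard economically.

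**Justification.** Let $L\ge1$, and let $R\ge\max(4,3\beta)$ be a power of two. For $j=1,\dots,L$, set

$$c_j=R^{4(L-j)},\qquad r_j=R^{8j},\qquad k_j=c_jr_j=R^{4L+4j}.$$

Let $h_j(x,y)=(-1)^{\lfloor c_jx\rfloor+\lfloor r_jy\rfloor}$ be the checkerboard with $c_j$ columns and $r_j$ rows, and let

$$f=\sum_{j=1}^LR^jh_j.$$

This is an $m\times m$ heatmap for every power of two $m\ge R^{8L}$. An affine rescaling puts its values in $[0,1]$ without changing any ratio of gains.

**Theorem 3.** *Every visualization of this heatmap satisfies*

$$\sum_{j=1}^L\frac{\mathrm{gain}(M_{\beta k_j})}{\mathrm{OPT}_{k_j}}\le2+\frac{12L}{R}.$$

*Proof.* The $r_j$ are distinct powers of two greater than 1, so the $h_j$ are orthonormal and have mean zero. The $c_j\times r_j$ grid can be drawn with $k_j-1$ splits, and $h_j$ is constant on its cells. Hence

$$\mathrm{OPT}_{k_j}\ge\langle f,h_j\rangle^2=R^{2j}.\tag{3}$$

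Write $\pi_j$ for the projection onto $M_{\beta k_j}$. This frame has at most $Rk_j$ blocks.

*The other checkerboards contribute little.* For a rectangle $B$ of width $u$ and height $v$,

$$\Big|\int_Bh_i\Big|\le\min(u,1/c_i)\,\min(v,1/r_i).\tag{4}$$

Therefore $(\int_Bh_i)^2/|B|\le1/k_i$. For $i>j$, summing over blocks gives $\|\pi_jh_i\|\le\sqrt{Rk_j/k_i}=\sqrt R\,R^{-2(i-j)}$. For $i<j$, we use $\|\pi_jh_i\|\le1$. Summing two geometric series,

$$\sum_{i\ne j}R^i\|\pi_jh_i\|\le R^j\,\frac{1+\sqrt R}{R-1}\le\frac{2R^j}{\sqrt R}.$$

With (3) and the triangle inequality, this yields

$$\frac{\mathrm{gain}(M_{\beta k_j})}{\mathrm{OPT}_{k_j}}\le2\|\pi_jh_j\|^2+\frac8R.\tag{5}$$

*The current checkerboard needs blocks of the right shape.* Let $A_j$ be the union of those blocks of $M_{\beta k_j}$ that have width at most $R/c_j$, height at most $R/r_j$, and area greater than $1/(R^2k_j)$.

By (4), the average of $h_j$ on a block that is too wide or too tall has absolute value at most $1/R$. The blocks that are too small have total area at most $1/R$. Thus

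$$\|\pi_jh_j\|^2\le|A_j|+\frac1{R^2}+\frac1R\le|A_j|+\frac2R.\tag{6}$$

*No area is used twice.* Let $i>j$. Dividing area by height, every block of $A_i$ has width greater than $1/(R^3c_i)\ge R/c_j$. If it met $A_j$, then by refinement it would lie inside a block of width at most $R/c_j$, which is impossible. So the sets $A_j$ do not overlap, and $\sum_j|A_j|\le1$. Substituting (6) into (5) and summing over $j$ proves the theorem. □

*Proof of Theorem 1.* The upper bound is Theorem 2. For the lower bound, let $R$ be the least power of two with $R\ge16\beta\log K$, and let $L=\lfloor\log K/(8\log R)\rfloor$.

If $L\ge1$, then all $k_j$ lie in $[3,K]$ and $12L\le R$. By Theorem 3, one of the $L$ ratios is at most $3/L$, so $\rho(K,\beta)\ge L/3$. A heatmap with two pixels shows that $\rho(K,\beta)\ge1$. Since $\log R=O(\log(\beta\log K))$, these two bounds give the claim. □

Theorem 3 holds for every visualization of one fixed heatmap. Taking expectations, the lower bound also applies to the expected gain of a randomized algorithm, however many samples it draws.

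**Corollary 1.** *For $m\times m$ heatmaps with $m\ge4$ a power of two, and with $\beta=1$, the optimal worst-case loss over all iterations $k\ge3$ is $\Theta(\log m/\log\log m)$.*

*Proof.* Use Theorem 2 with $K=m^2$, after which $\mathrm{OPT}_k$ is constant. For the lower bound, use the construction above with $K=m$. □

### 3.4 Case 2: No Horizon

*FairSplit* gives an early frame the same share as a late one, so its guarantee weakens as the horizon grows. We now make the loss depend only on the current iteration.

**Approach.** We group the optimal frames into epochs. Each epoch reserves a sparse product set $X\times Y$, and earlier frames give up every rectangle that has a side coordinate in $X$ or $Y$. We choose the sets so that earlier frames lose little and the new frames retain a fixed share.

**Justification.** We use the Hobby–Rice theorem [5]: *for any $r$ integrable real functions on $[0,1]$, the interval can be cut at no more than $r$ points, and the pieces colored with two colors, so that each function has half of its integral on each color.* Iterating it is a standard way to find sets on which several measures agree (see [6]).

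**Lemma 6.** *Consider at most $r$ objects on $[0,1]$, each either a bounded measurable function with positive integral or a finite set of points with nonnegative weights. Let $a=2^{-i}$ for an integer $i\ge1$. There is a union $X$ of at most $r$ open intervals that carries at least a fraction $a/2$ of the integral of each function, and at most a fraction $a$ of the weight of each point set.*

*Proof.* Choose $\eta>0$ such that $2r\eta\sup|\phi|\le\frac a2\int\phi$ for each given function $\phi$. Turn each point set into a function by spreading the weight of each point uniformly over its $\eta$-neighborhood in $[0,1]$.

Given a union of at most $r$ intervals, apply the Hobby–Rice theorem to the functions restricted to it. This produces at most $2r$ intervals, so one color has at most $r$. Keep that color. Starting from $[0,1]$, after $i$ rounds we have at most $r$ intervals carrying exactly a fraction $a$ of every integral.

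Now trim $\eta$ from both ends of each interval. By the choice of $\eta$, each given function keeps a fraction at least $a/2$. A point in the trimmed set had its whole neighborhood in the untrimmed set, which bounds the weights. □

**Theorem 4.** *There is an absolute constant $C$ such that every heatmap has a visualization with*

$$\mathrm{gain}(M_k)\ge\frac{\mathrm{OPT}_k}{C\log k\,(\log\log k)^3}\qquad\text{for all }k\ge3.$$

*Proof.* At *level* $j$, take a frame $T_j$ with gain $G_j=\mathrm{OPT}_{2^j}$, density $\psi_j$, and at most $3\cdot2^j$ blocks. *Epoch* $g\ge4$ consists of the levels $2^g\le j<2^{g+1}$. We stop after an epoch that contains a level with $2^j\ge mn$. Let $a_g$ be the largest power of $1/2$ not exceeding $g^{-3/2}/16$, so that $\sum_ga_g\le1/8$.

We process the epochs in order. We maintain a grid of full-length lines, initially empty, and we choose a family of rectangles, called *tiles*, for each level. No cuts are made until Step 4.

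*Step 1: reserving space for epoch $g$.* Apply Lemma 6 on the $x$-axis with $a=a_g$ and $r=2^{g+1}$. Each earlier level supplies a point set, with weight $\mathrm{val}(B)$ at both $x$-coordinates of each of its tiles $B$. Each current level supplies the function $\int\psi_j\,dy$. Call the resulting set $X_g$.

Obtain $Y_g$ in the same way from the $y$-coordinates of earlier tiles and the functions $\int_{X_g}\psi_j\,dx$. With $U_g=X_g\times Y_g$, every current level satisfies

$$\int_{U_g}\psi_j\ge V_j:=a_g^2G_j/4.$$

Add to the grid the lines through the endpoints of the intervals of $X_g$ and $Y_g$. Including the lines added in Step 2, epoch $g$ adds at most $5\cdot2^g$ lines in each direction. So during this epoch the grid has at most $\Lambda=10\cdot2^g$ rows and at most $\Lambda$ columns. Note that $\Lambda\le2^j$ for every current level.

*Step 2: choosing tiles.* A *piece* of level $j$ is the intersection of a block of $T_j$ with a grid cell that it meets. Either the cell lies in the block, or it is crossed by one of the four lines through the sides of the block. The number of pieces is therefore at most

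$$\Lambda^2+12\Lambda2^j\le Z_j:=130\cdot2^g2^j.$$

The function

$$\psi_j\mathbf 1_{U_g}-\frac{V_j}{2Z_j}\sum_{\text{pieces }B}\frac{\mathbf 1_B}{|B|}$$

has integral at least $V_j/2$. Use Lemma 4 to give each of the $2^g$ current levels its own vertical slab $S_j$. If $S_j$ wholly contains $v$ pieces of level $j$, then

$$\int_{S_j\cap U_g}\psi_j\ge\frac{V_j}{2^{g+1}}\Big(1+\frac{v}{130\cdot2^j}\Big).\tag{7}$$

The pieces crossed by a vertical line have distinct bottom coordinates, each belonging to a block of $T_j$ or to a grid row. There are at most $3\cdot2^j+\Lambda\le4\cdot2^j$ of them. Hence at most $v+8\cdot2^j$ pieces meet $S_j$.

Up to boundaries, every piece lies inside or outside $U_g$. Clip the inside pieces to $S_j$. The tiles of level $j$ are the $2^{j-11}$ most valuable clipped pieces, or all of them if there are fewer. By Lemma 1(a) and (7), their value is at least

$$\frac{2^{j-11}}{v+8\cdot2^j}\cdot\frac{V_j}{2^{g+1}}\cdot\frac{v+130\cdot2^j}{130\cdot2^j}\ \ge\ \frac{V_j}{130\cdot2^{g+12}}=\Omega\Big(\frac{G_j}{g^32^g}\Big).\tag{8}$$

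Add the slab boundaries to the grid, and call the result $\Gamma_g$. Each tile of epoch $g$ lies in one cell of $\Gamma_g$. The tiles of this epoch in any one cell belong to a single level $j$ and are fragments of $T_j$.

*Step 3: discarding tiles.* After all epochs have been processed, discard a tile if, for some later epoch $g'$, one of its $x$-coordinates lies in $X_{g'}$ or one of its $y$-coordinates lies in $Y_{g'}$. By Step 1, each level loses at most a fraction $\sum_{g'}4a_{g'}\le1/2$ of its value.

*Step 4: cutting.* Take the levels in increasing order. For a level in epoch $g$, consider in turn each cell $Q$ of $\Gamma_g$ that holds one of its surviving tiles. Isolate $Q$ with at most four cuts along its sides, and then resolve those tiles by Lemma 2.

For this to be possible, $Q$ must lie in a single current block. Every earlier cut is of one of three kinds.

- It isolated a cell. Then it lies on a line of $\Gamma_g$, because the grids are nested.
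- It resolved tiles of the same epoch. Then it lies inside another cell of $\Gamma_g$.
- It resolved tiles of an earlier epoch. Then it lies on a line through a side of a surviving earlier tile. By Step 3 this line misses $U_g$, which contains the interior of $Q$.

So no earlier cut enters the interior of $Q$, as required.

We spend at most nine cuts per tile, so level $j$ is finished after at most $18\cdot2^{j-11}$ cuts. By Lemmas 1(b) and 3(b), half of the value in (8) is achieved by iteration $810\cdot2^{j-11}<2^{j-1}$. Since $2^g\le j$, for $2^{j-1}\le k\le2^j$ we obtain

$$\mathrm{gain}(M_k)=\Omega\big(\mathrm{OPT}_k/(j\log^3j)\big).$$

Lemma 3(a) covers $k<2^{15}$. Beyond the last level, $\mathrm{OPT}_k$ is constant. □

By Theorem 1, this bound cannot be replaced by any bound that is $o(\log k/\log\log k)$.

### 3.5 Extensions

#### 3.5.1 Sampling

As in [1], suppose that we can draw independent samples from each group, and that their deviations from the group mean are sub-Gaussian with parameter $\sigma^2$. Draw the same positive number of samples from every group up front, $N$ in total. Let $\tilde\mu$ be the heatmap of sample means.

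**Theorem 5.** *Choose a visualization that loses at most a factor $\rho_k\ge1$ at iteration $k$ on $\tilde\mu$, using Theorem 2 with $\beta=1$ or Theorem 4. Display $\pi_{M_k}\tilde\mu$ at iteration $k$. With probability at least $1-\delta$, for every $k$ covered by that theorem,*

$$\|\mu-\pi_{M_k}\tilde\mu\|^2\le\|f\|^2-\frac{\mathrm{OPT}_k}{4\rho_k}+\frac{18k\sigma^2}{N}\ln\frac{2m^2n^2}{\delta}.$$

*Proof.* Let $\xi=\tilde\mu-\mu$ and $\tau=(2\sigma^2/N)\ln(2m^2n^2/\delta)$. The average of $\xi$ on a pixel-aligned rectangle $B$ is an average of $N|B|$ independent centered samples. The sub-Gaussian tail bound gives

$$\Pr\Big[\frac1{|B|}\Big(\int_B\xi\Big)^2>\tau\Big]\le2e^{-N\tau/(2\sigma^2)}=\frac{\delta}{m^2n^2}.$$

There are at most $m^2n^2$ such rectangles. So with probability at least $1-\delta$, for all $k$, every possible $k$th frame $M$ has $\|\pi_M\xi\|^2\le e_k:=3k\tau$.

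On this event, the square roots of the gains of $M$ under $\mu$ and under $\tilde\mu$ differ by at most $\sqrt{e_k}$. Each gain is therefore at least half of the other, minus $e_k$. Applying this to $M_k$ and to an optimal frame for $\mu$,

$$\mathrm{gain}(M_k)\ge\frac{1}{2\rho_k}\Big(\frac{\mathrm{OPT}_k}{2}-e_k\Big)-e_k.$$

The displayed error equals $\|f\|^2-\mathrm{gain}(M_k)+\|\pi_{M_k}\xi\|^2$. The additive terms total at most $3e_k$. □

Thus $O(mn+K\sigma^2\epsilon^{-1}\log(mn/\delta))$ samples make the additive term at most $\epsilon$ through iteration $K$.

#### 3.5.2 Trendlines

When $n=1$, the price is constant, by the geometric scaling argument of [2]. For $j=9,10,\dots$, until $2^j\ge m$, resolve the $2^{j-9}$ most valuable segments of a frame attaining $\mathrm{OPT}_{2^j}$. Each segment takes at most two cuts, whatever has been cut before.

Level $j$ is then finished within $2^{j-7}$ cuts, and hence before iteration $2^{j-1}$. With Lemma 3(a) for $k<256$, the loss is at most $768$ at every $k\ge3$. The growth in Theorem 1 is therefore caused by the second dimension.

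## 4. COMPARISON WITH GREEDY SPLITTING

With exact means, the algorithm *ISplit-Grid* of [1] always makes the split that increases the gain the most. Such rules are known to overlook short features inside long segments [7]. The following instance quantifies this effect, and it also explains why Problem 1 starts at $k=3$.

**Proposition 1.** *Let $m$ be a positive multiple of 4.*

*(a) On some $m\times m$ heatmap, ISplit-Grid with exact means has $\mathrm{gain}(M_3)\le(41/m)\,\mathrm{OPT}_3$.*

*(b) On some $m\times m$ heatmap, every visualization loses a factor of at least $\sqrt m/17$ at iteration 2 or at iteration 3.*

*Proof.* Let $f=d+w$, where both terms depend only on $x$. The term $d$ is $+1$ on the column just left of $x=1/4$ and $-1$ on the column just right of it. The term $w$ is $+\gamma$ on $[1/2,3/4]$ and $-\gamma$ on $[3/4,1]$. Both vanish elsewhere. Isolating one column of $d$ shows that $\mathrm{OPT}_3\ge1/m$.

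A first split whose vertical line is at $x$ gains $(\int_0^xf)^2/(x(1-x))$, and one with no vertical line gains nothing. The gain is at most $16/(3m^2)$ for $x\le1/2$, and it equals $\gamma^2/3$ at $x=3/4$.

Suppose that the first split has $x>1/2$. Then $\pi_{M_3}d$ is nonzero only if the second split is at $1/4$, in which case $\|\pi_{M_3}d\|^2\le8/m^2$. Hence

$$\mathrm{gain}(M_3)\le2\|w\|^2+2\|\pi_{M_3}d\|^2\le\gamma^2+16/m^2.$$

For (a), take $\gamma=5/m$. The greedy first split has $x>1/2$, so $\mathrm{gain}(M_3)\le41/m^2$.

For (b), take $\gamma^2=m^{-3/2}$. A first split with $x>1/2$ loses at least $\sqrt m/17$ at iteration 3. Any other first step loses at least $\sqrt m/16$ at iteration 2. □

So the loss of *ISplit-Grid* is not bounded by any function of the horizon. In terms of the side length, it can be $\Omega(m)$, while *FairSplit* loses $O(\log m/\log\log m)$.

## 5. RELATED WORK

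**Incremental and Hierarchical Optimization.** Lin et al. [8] give a general framework for incremental minimization. Arutyunova and Röglin [9] study the price of hierarchy in clustering and show that it is exactly 4 for $k$-center. Bertsimas et al. [10] assess a decision tree through the sequence of intermediate trees leading to it, and observe a trade-off between the early models and the final one. Theorem 1 quantifies such a trade-off for the explained variance of regression trees on a two-dimensional grid.

**Multidimensional Histograms.** Muthukrishnan, Poosala and Suel [4] study the computation of optimal rectangular partitions. Diakonikolas, Li and Schmidt [11] learn multidimensional histograms from samples. These works produce one partition for one budget, and do not require partitions for different budgets to refine one another.

**Fair Division.** The moving knife [3], simultaneous halving [5, 6], and division with signed valuations [12] are established topics. Our additions are the block charges in Lemma 5, which make a fair share cheap to draw, and the reservations in Theorem 4, which keep early cuts out of the space needed by later frames.

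## 6. CONCLUSIONS

Over iterations $3$ through $K$, the refinement restriction costs heatmaps a worst-case factor of $\Theta(\log K/\log\log K)$ in explained variance. No improvement in sampling or in the choice of splits can avoid this loss, and dividing the area among future frames attains it.

These results concern the error that a frame removes, and they give no multiplicative bound on the error that remains. Our constants are large and unoptimized, and we make no claim about performance on practical data. Two questions remain open. The first is whether the factor $(\log\log k)^4$ between Theorem 4 and the lower bound can be removed. The second is which guarantees survive when the first splits must be made before every group has been sampled.
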